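# Limits of Tikhonov Regularization for Payoff-Based Learning in Pseudo-Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who sample Gaussian states around their actions and update these actions from the latest cost value alone. With a vanishing Tikhonov term, such learning is known to converge in monotone convex games. We show that this does not extend to pseudo-monotone games, the class for which the unregularized method was first proposed. Assume step sizes and variances common to all agents, vanishing variances, and square-summable noise gains. We construct two three-player games such that, for any regularization weights and any prescribed moving anchor, the actions converge to the Nash equilibrium with probability zero in one of them. Similar pairs defeat all smooth strongly monotone regularizers with given conditioning. We also locate the breakdown for a fixed anchor. Let the game map be a monotone map times a positive factor with $\ell$-Lipschitz logarithm, and let $R$ be the diameter of the joint action set plus its largest distance from the anchor. Suitable parameters give almost sure convergence whenever $\ell R<2$, and the constant $2$ cannot be increased.

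**Keywords:** learning in games, payoff-based algorithm, pseudo-monotone map, Tikhonov regularization

## 1. Introduction

Participants in a market or a network often see what their decisions cost without knowing the function that produced the cost. Payoff-based learning asks whether such observations can lead them to a Nash equilibrium. The simplest procedures keep no record of the past beyond the current action.

Tatarenko and Kamgarpour (2016) proposed a procedure of this kind, based on Gaussian sampling and projection. They stated its convergence for convex games with a Lipschitz pseudo-monotone game map. Following a counterexample of Grammatico (2018), they noted that pseudo-monotonicity alone is insufficient, since gradient play can rotate around the equilibrium of a bilinear game (Tatarenko and Kamgarpour, 2019a,b). They then added a vanishing Tikhonov term and proved convergence in monotone games (Tatarenko and Kamgarpour, 2019b, 2020). Huang and Hu (2023) treat merely coherent games, which include the pseudo-monotone ones. Their optimistic method stores auxiliary variables and averages several cost values.

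This leaves the question of whether regularization restores the original statement. There is reason to expect so, because the exact solutions of regularized pseudo-monotone problems in finite dimension do approach a solution of the original problem (see Tam et al., 2008).

We give two results. Theorem 1 answers the question negatively, simultaneously for all parameter sequences in Assumption 2 and all time-varying regularizers in Assumption 3. The sequences need not be monotone or slowly varying. Theorem 2 shows that Tikhonov regularization does work in a class of non-monotone games, and gives the best constant in the condition that defines this class. To our knowledge, neither statement was known.

Defeating a whole class of rules with a small family of games follows Hart and Mas-Colell (2003). Volume arguments against convergence appear in Mertikopoulos et al. (2018) and Cheung and Piliouras (2019). Positive multiples of skew-symmetric affine maps were studied by Bianchi et al. (2003). The new obstacle is that a Tikhonov term contracts ordinary volume. We use an exponentially weighted area instead. The game field preserves it even after Gaussian smoothing, and no admissible regularizer contracts it in both games.

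Section 2 describes the games and the algorithms. Section 3 states the results and contains the main proofs. Section 4 treats an example that shows sharpness of the constant, and Section 5 concludes.

**Notations and basic definitions:** We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and operator norms, and $D^k$ for the $k$th derivative. A map $F$ is *monotone* on $A$ if $(F(a)-F(b),a-b)\ge0$ for all $a,b\in A$. It is *pseudo-monotone* on $A$ if $(F(b),a-b)\ge 0$ implies $(F(a),a-b)\ge0$. A monotone map multiplied by a positive function is pseudo-monotone.

## 2. Problem Formulation

### 2.1 Convex Games and Variational Inequalities

Player $i\in\{1,\dots,N\}$ has an action set $A_i\subset\mathbb R^d$ and a cost $J_i:\mathbb R^{Nd}\to\mathbb R$. Let $A=A_1\times\dots\times A_N$, and let $M=(\nabla_{a_i}J_i)_i$ be the game map. We keep the hypotheses of Tatarenko and Kamgarpour (2016).

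**Assumption 1.** Each $A_i$ is compact and convex. Each $J_i$ is $C^1$, convex in $a_i$, and of polynomial growth. The map $M$ is Lipschitz on $\mathbb R^{Nd}$ and pseudo-monotone on $A$.

The Nash equilibria are then the points $a^*\in A$ with $(M(a^*),a-a^*)\ge0$ for all $a\in A$. They form a nonempty compact convex set (Facchinei and Pang, 2003).

### 2.2 Regularized Payoff-Based Algorithms

Let $\xi(t)$ be independent standard Gaussian vectors, and let $\mu(0)\in A$. The states $x(t)$ and the actions $\mu(t)$ evolve by

$$
\begin{aligned}
x(t)&=\mu(t)+\sigma(t)\xi(t),\\
\mu_i(t+1)&=\operatorname{Proj}_{A_i(t)}\big[\mu_i(t)-\eta(t)J_i(x(t))\,\xi_i(t)-r_{t,i}(\mu(t))\big].
\end{aligned}\tag{1}
$$

The parameters, the closed convex sets $A_i(t)\subset A_i$, and the Borel maps $r_t=(r_{t,i})_i$ are deterministic and do not depend on the costs. Unless stated otherwise, $A_i(t)=A_i$.

**Assumption 2.** We have $\sigma(t)>0$ and $\sigma(t)\to0$. The gains $\eta(t)\ge0$ are positive infinitely often, and $\sum_t\eta^2(t)<\infty$.

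The condition $\sigma(t)\to0$ is necessary for the states to converge in probability. The 2016 algorithm has $r_t=0$ and $\eta(t)=\gamma(t+1)\sigma^2(t+1)/\sigma(t)$. Its conditions on the step size $\gamma$ imply Assumption 2 when $\sigma$ is nonincreasing.

Put $\beta(t)=\eta(t)\sigma(t)$ and $M_\sigma(a)=\mathbb E M(a+\sigma\xi)$. Integration by parts gives

$$
\eta(t)\,\mathbb E\big(J_i(a+\sigma(t)\xi)\,\xi_i\big)_i=\beta(t)M_{\sigma(t)}(a). \tag{2}
$$

Our counterexamples have $N=3$ and $A_i=[-1,1]$. For them we allow the following regularizers, where $H\ge1$ is a constant.

**Assumption 3.** For large $t$, each $A_i(t)$ contains $[-3/4,3/4]$. On $Q=[-3/4,3/4]^3$ the maps $r_t$ are $C^3$, and there are numbers $\varepsilon(t)\ge0$ such that for $a,b\in Q$,

$$
(r_t(a)-r_t(b),a-b)\ge\varepsilon(t)\|a-b\|^2,\qquad \|D^kr_t(a)\|\le H\varepsilon(t),\quad k=1,2,3.
$$

With $H=1$ this covers $r_t(a)=\varepsilon(t)a+f(t)$ for arbitrary vectors $f(t)$, and hence arbitrary moving anchors. With a larger $H$ it covers nonnegative multiples of the gradient of any fixed penalty that is smooth and strongly convex on $Q$.

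## 3. Solution Approach

### 3.1 Main Results

**Theorem 1.** *For each $H\ge1$ there are $\rho>0$ and two games $\Gamma^+,\Gamma^-$ on $[-1,1]^3$ with the following properties. Both satisfy Assumption 1, have smooth costs that are strongly convex in the player's own action, and have unique Nash equilibria $a^+$ and $a^-$. For every algorithm (1) satisfying Assumptions 2 and 3 there is a sign $s$ such that, in $\Gamma^s$ and from every $\mu(0)$,*

$$
\mathbb P\{\mu(t)\to a^s\}=0 .
$$

*If $\sum_t\varepsilon(t)=\infty$, the sign can be chosen so that, almost surely, $\|\mu(t)-a^s\|>\rho$ infinitely often.*

The second result concerns the Tikhonov term $r_t(a)=\varepsilon(t)(a-c)$ with a fixed anchor $c\in\mathbb R^{Nd}$. Set

$$
R=\max_{a\in A}\|a-c\|+\operatorname{diam}A .
$$

We say that a game has *distortion at most $\ell$* if $M=gF$ on $A$, where $F$ is monotone on $A$, $g>0$, and $\log g$ is $\ell$-Lipschitz on $A$. Monotone games have distortion $0$.

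**Theorem 2.**

*(a) Let Assumptions 1 and 2 hold, with $\eta(t)>0$. Suppose that $\sum_t\beta(t)\sigma(t)<\infty$, that $\sum_t\varepsilon(t)=\infty$, and that $\kappa(t)=\varepsilon(t)/\beta(t)$ decreases to $0$. If the distortion is at most $\ell$ and $\ell R<2$, then $\mu(t)$ converges almost surely to the Nash equilibrium nearest to $c$. The states converge to it in probability.*

*(b) For every $k>2$ there are an anchor and a three-player game satisfying Assumption 1, with distortion at most $\ell$ and $\ell R<k$, in which $\mu(t)$ converges to a Nash equilibrium with probability zero. This holds for all parameters in Assumption 2, all weights $\varepsilon(t)\ge0$, and all $\mu(0)$.*

Part (a) applies, for example, to $\eta(t)=(t+1)^{-0.7}$, $\sigma(t)=(t+1)^{-0.2}$ and $\varepsilon(t)=(t+1)^{-1}$.

**Remark 1.** Theorem 1 concerns rules of the form (1). It makes no claim about rules with additional memory, player-specific step sizes, non-Gaussian sampling, or nonlinear processing of the cost.

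### 3.2 Construction of the Games

Let $n=(1,1,1)/\sqrt3$ and $u=(1,-1,0)/\sqrt2$. Let $P$ be the orthogonal projector onto the plane $E=n^\perp$, and let $Kh=n\times h$. Thus $K$ rotates $E$ by a right angle and $Kn=0$. For $\lambda>0$ and a sign $s$, put

$$
a^s=su/2,\qquad v=v^s=s\lambda u,\qquad y=P(a-a^s),\qquad z=(n,a).
$$

On $A=[-1,1]^3$ we have $\|y\|\le3$ and $|z|\le3$. There the game map will be

$$
M(a)=e^{(v,y)}\big(Ky+\sinh(\Lambda z)\,n\big), \tag{3}
$$

with $\Lambda\ge1$. To extend it to $\mathbb R^3$, choose smooth functions of one variable as follows:

- $\chi$ equals $1$ on $(-\infty,9]$ and $0$ on $[16,\infty)$.
- $\zeta$ is nondecreasing, equals $\sinh(\Lambda z)$ on $[-4,4]$, and has $\zeta'=0$ for $|z|\ge5$.
- $\theta$ is nondecreasing, vanishes on $[-3,3]$, and has constant slope $\Theta$ for $|z|\ge4$.

Define

$$
X(y)=\chi(\|y\|^2)e^{(v,y)}Ky,\qquad \tilde g(y)=e^{\chi(\|y\|^2)(v,y)},
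$$

$$
M(a)=X(y)+\big(\tilde g(y)\zeta(z)+\theta(z)\big)n,\qquad J_i(a)=1+\int_{a^s_i}^{a_i}M_i(\tau,a_{-i})\,d\tau .
$$

This is the game $\Gamma^s$.

**Lemma 1.** *If $\Lambda$ and then $\Theta$ are large enough, $\Gamma^s$ satisfies Assumption 1, its costs are strongly convex in the player's own action, and $a^s$ is its only Nash equilibrium. For every $\sigma\ge0$, the planar component $PM_\sigma(a)=X_\sigma(y)$ does not depend on $z$, and*

$$
\operatorname{div}X_\sigma=(v,X_\sigma)\quad\text{on }E. \tag{4}
$$

*Proof.* All derivatives of $M$ of positive order are bounded. Hence $M$ is Lipschitz, and the costs and their derivatives grow at most quadratically. Moreover,

$$
\partial M_i/\partial a_i\ge\tfrac13(\tilde g\zeta'+\theta')-|\zeta|\sup\|\nabla\tilde g\|-\sup\|DX\| .
$$

For $|z|\le4$ the right side is at least

$$
\cosh(\Lambda z)\big(\tfrac13\Lambda\inf\tilde g-\sup\|\nabla\tilde g\|-\sup\|DX\|\big),
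$$

which exceeds $1$ for large $\Lambda$. For $|z|\ge4$ it exceeds $1$ once $\Theta$ is large.

By (3), $M$ is a positive multiple of a monotone map on $A$, and its only zero in $A$ is the interior point $a^s$. The equilibrium set is convex, so a second equilibrium would produce further interior zeros. Thus $a^s$ is the only equilibrium.

Since $\operatorname{tr}K=0$ and $(y,Ky)=0$, we have $\operatorname{div}X=(v,X)$. This identity is linear with constant coefficients, so it passes to $X_\sigma(y)=\mathbb EX(y+\sigma P\xi)$. ∎

Identity (4) says that the flow of $X_\sigma$ preserves the measure $e^{-(v,y)}dy$.

### 3.3 Proof of Theorem 1

We first show that the regularizer is weak if the actions can stay near the equilibrium in both games. We then follow a planar set of initial points under one realization of the noise, and bound its area from below. Comparing the two games gives a contradiction.

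Constants $C$ depend only on the games and on $H$. Let $U=U^s$ be the closed ball of radius $\rho\le1/8$ about $a^s$. We consider only times so large that $\sigma(t)\le\rho$, $\Lambda\beta(t)\le1$, and $A_i(t)\supset[-3/4,3/4]$.

Take a smooth cutoff $\varphi$ that equals $1$ within distance $1/8$ of $a^s$ and vanishes beyond distance $1/4$. Its support lies in $Q$. Define maps of $\mathbb R^3$ by

$$
\begin{aligned}
b_t(a)&=-\beta(t)M_{\sigma(t)}(a)-r_t(a^s)-\varphi(a)\big(r_t(a)-r_t(a^s)\big),\\
w_t(a)&=\varphi(a)\Big[\beta(t)M_{\sigma(t)}(a)-\eta(t)\big(J_i(a+\sigma(t)\xi(t))\,\xi_i(t)\big)_i\Big],\\
\Phi_t(a)&=a+b_t(a)+w_t(a).
\end{aligned}
$$

A projection that lands in the interior of its set has not moved its argument. Therefore $\mu(t+1)=\Phi_t(\mu(t))$ whenever both actions lie in $U$. The fields $w_t$ are independent and, by (2), centered. Also,

$$
\|D^jb_t\|\le C\big(\beta(t)+\varepsilon(t)\big)\ \ (1\le j\le3),\qquad \|D^jw_t\|\le\eta(t)Z_t\ \ (0\le j\le3), \tag{5}
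$$

where $Z_t=C(1+\|\xi(t)\|)^3\ge1$.

Call a time interval $I$ *short* if $\sum_I\beta(t)\le2$. Let $L$ be a Lipschitz constant of both game maps, and put $C_0=3+3L$.

**Lemma 2.** *Suppose that, with positive probability, $\mu(t)\in U$ for all large $t$. Then on some such sample path,*

$$
\Big\|\sum_{t\in I}r_t(\mu(t))\Big\|\le C_0\rho
$$

*for all finite short intervals $I$ that start sufficiently late.*

*Proof.* The martingale $\sum_tw_t(\mu(t))$ is bounded in $L^2$, so we may choose a path on which it converges. Sum the recursion over $I$. The actions change by at most $2\rho$. The terms $\beta M_\sigma$ contribute at most $2L\rho+o(1)$, and the noise contributes $o(1)$. ∎

We will use this lemma to verify the condition

$$
\sum_{t\in I}\varepsilon(t)\le4C_0\rho\quad\text{for all short intervals }I\text{ that start sufficiently late.} \tag{6}
$$

For $\delta>0$, define the deterministic sequence

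$$
\Psi_s(t)=\sum_{\tau<t}\big[(v^s,r_\tau(a^s))-(H_0+\delta)\varepsilon(\tau)\big].
$$

Here $H_0=4H$ in general. If $r_t(a)=\varepsilon(t)(a-c)$, we may instead take $H_0=2$.

**Proposition 1.** *Let $\rho$ be sufficiently small, depending only on the games, $H$ and $\delta$. Let Assumptions 2 and 3 and condition (6) hold, and run (1) in $\Gamma^s$.*

*(i) If $\mu(t)\in U$ for all large $t$ with positive probability, then $\Psi_s$ is bounded above.*

*(ii) If $\mu(t)\to a^s$ with positive probability, then $\Psi_s(t)\to-\infty$.*

*Proof.* Say that a trajectory *succeeds from time $t$* if it stays in $U$ from time $t$ on and, in case (ii), also converges to $a^s$. Let $p_t(a)$ be the probability of this event given $\mu(t)=a$.

*Step 1: many starting points succeed.* Lévy's zero-one law shows that $p_t(\mu(t))\to1$ almost surely on the event of success from some time. Put $\pi_0=\mathbb P\{\|\xi\|\le1\}$. There are then arbitrarily large $t$ with $\eta(t)>0$, and points $a\in U$, such that $p_t(a)>1-\pi_0/2$.

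By the Markov property, a set of $\xi$ of positive measure in the unit ball leads from $a$ to a point with $p_{t+1}>1/2$. The projection is inactive for these $\xi$. The map $\xi\mapsto(J_i(a+\sigma\xi)\xi_i)_i$ has Jacobian $I+O(\rho)$ on the unit ball, so it is a local diffeomorphism. Hence $\{p_{t+1}>1/2\}$ has positive volume.

Put $t_0=t+1$. By Fubini's theorem, some plane parallel to $E$ contains a set $V$ of positive area on which $p_{t_0}>1/2$. The time $t_0$ can be taken arbitrarily large.

*Step 2: the noise is uniformly small.* Starting at $t_0$, divide time into windows $[t_k,t_{k+1})$, ending each one as soon as its sum of $\beta(t)$ reaches $1$. The last window may be infinite. All windows are short, so (6) gives $\sum(\beta+\varepsilon)\le3$ on each of them.

Fix a window, and let $q\le1$ be its sum of $\eta^2(t)$. Write $F_t=\Phi_{t-1}\circ\dots\circ\Phi_{t_k}$ for $t_k\le t\le t_{k+1}$. Let $\bar F_t$ be the same composition with the fields $w_t$ removed. By (5) and Gronwall's inequality, $D\bar F_t$ and $D^2\bar F_t$ are bounded by $C$. We claim that for every $a$, every $p\ge2$, and $j=0,1,2$,

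$$
\Big\|\sup_t\|D^j(F_t-\bar F_t)(a)\|\Big\|_{L^p}\le C_p\sqrt q. \tag{7}
$$

This is a discrete form of a standard estimate for stochastic flows (Kunita, 1990). We prove it by induction on $j$. Let

$$
\Delta_t=D^j(F_t-\bar F_t)(a),\qquad Y_t=\sum_{l<j}\|D^l(F_t-\bar F_t)(a)\| .
$$

The chain rule and (5) give $\Delta_{t+1}=\Delta_t+d_t+m_t$. Here $m_t$ collects the terms containing $w_t$ and is a martingale difference, and

$$
\|d_t\|\le C(\beta+\varepsilon)(\|\Delta_t\|+Y_t+Y_t^2),\qquad \|m_t\|\le C\eta Z_t(1+\|\Delta_t\|+Y_t^2).
$$

Let $e_t$ be the $L^p$ norm of $\max_{\tau\le t}\|\Delta_\tau\|$. The inequalities of Burkholder and Minkowski, together with the induction hypothesis, yield

$$
e_t^2\le C_pq+C_p\sum_{t_k\le\tau<t}\big(\beta(\tau)+\varepsilon(\tau)+\eta^2(\tau)\big)e_\tau^2 .
$$

Gronwall's inequality proves (7).

Take $p=4$ and integrate over the ball of radius $1/8$ about $a^s$. The embedding $W^{2,4}\subset C^1$ in dimension three gives

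$$
\mathbb E\sup_t\|F_t-\bar F_t\|_{C^1(U)}^4\le Cq^2 .
$$

Let $\Omega$ be the event that this $C^1$ distance is at most $\rho$ throughout every window. Its complement has probability at most $C\rho^{-4}(\sum_{t\ge t_0}\eta^2(t))^2$. We choose $t_0$ so that $\mathbb P(\Omega)\ge3/4$.

*Step 3: planar sets do not fold.* Work on $\Omega$, and suppose that some trajectory stays in $U$ from time $t_0$ on. In each window, $\bar F_t$ maps the starting point of this trajectory to within $2\rho$ of $a^s$. Hence it maps all of $U$ to within $C\rho$ of $a^s$.

Let $B=DM(a^s)=K+\Lambda nn^\top$. On $U$, the factors of $D\bar F_t$ differ from $I-\beta(\tau)B$ by at most $C\rho\beta(\tau)+C\varepsilon(\tau)$. By (6), these errors sum to at most $C\rho$. Thus, for small $\rho$,

$$
\sup_U\|DF_t-T_t\|\le C\rho\le\tfrac18,\qquad T_t=\prod_{t_k\le\tau<t}(I-\beta(\tau)B). \tag{8}
$$

The matrix $T_t$ preserves $E$ and does not shorten its vectors. It multiplies $n$ by a number in $[0,1]$, which is at most $e^{-\Lambda}<1/2$ at the end of a finite window.

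Suppose that $|(n,h)|\le\|Ph\|$ and $\|h'-T_th\|\le\|h\|/8$. Then

$$
\|Ph'\|\ge\tfrac45\|Ph\|,\qquad |(n,h')|\le\tfrac32\|Ph'\| .
$$

At the end of the window we again have $|(n,h')|\le\|Ph'\|$, so the argument repeats in the next window. By (8) and convexity of $U$, it applies both to tangent vectors and to differences of trajectories that stay in $U$.

Write $G_t=\Phi_{t-1}\circ\dots\circ\Phi_{t_0}$. We obtain two facts on $\Omega$:

- The map $PG_t$ is injective on the successful points of $V$.
- At each such point, $D_t=P\,DG_t|_E$ is invertible, and $S_t=DG_t\,D_t^{-1}$ satisfies $PS_t=I_E$ and $\|S_t\|\le2$.

*Step 4: growth of area.* Fix $a\in V$ and put $a_t=G_t(a)$ and $y_t=P(a_t-a^s)$. On $\Omega$ and on the event of success, Lemma 1 gives $D_{t+1}=(I_E+\Xi_t)D_t$, where

$$
\Xi_t=-\beta(t)DX_{\sigma(t)}(y_t)-P\,Dr_t(a_t)S_t+P\,Dw_t(a_t)S_t .
$$

Almost surely $\sum_t\eta^2(t)Z_t^2<\infty$, and (6) gives $\varepsilon(t)\le4C_0\rho$. Hence $\|\Xi_t\|\le1/2$ for large $t$. Applying $\log|1+x|\ge\operatorname{Re}x-|x|^2$ to its two eigenvalues, we get

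$$
\log|\det(I_E+\Xi_t)|\ge\operatorname{tr}\Xi_t-2\|\Xi_t\|^2 .
$$

In general $\operatorname{tr}(P\,Dr_tS_t)\le4H\varepsilon(t)$. For a Tikhonov term this trace equals $2\varepsilon(t)$, because $PS_t=I_E$. By (4) and the recursion itself,

$$
-\beta\operatorname{div}X_\sigma(y_t)=-\beta\,(v,M_\sigma(a_t))=(v,a_{t+1}-a_t)+(v,r_t(a_t))-(v,w_t(a_t)).
$$

Consequently, for large $t$,

$$
\log\frac{|\det D_{t+1}|}{|\det D_t|}\ge(v,a_{t+1}-a_t)+(v,r_t(a^s))-(H_0+C\rho)\varepsilon(t)+\tilde m_t-C\eta^2(t)Z_t^2,
$$

where $\tilde m_t=\operatorname{tr}(P\,Dw_t(a_t)S_t)-(v,w_t(a_t))$.

To define $\tilde m_t$ on the whole probability space, replace $S_t$ by zero when it is undefined or has norm above $2$. This replacement depends only on the past. Thus $\sum_t\tilde m_t$ is an $L^2$-bounded martingale and converges almost surely.

The terms $(v,a_{t+1}-a_t)$ telescope. Taking $C\rho\le\delta$, we conclude that with probability at least $1/4$ the event $\Omega$ occurs, the point $a$ succeeds, and

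$$
\inf_{t\ge t_0}\big(\log|\det D_t|-\Psi_s(t)\big)>-\infty. \tag{9}
$$

*Step 5: comparison with the area of a disc.* By Fubini's theorem, there are one noise realization in $\Omega$ and a set $W\subset V$ of positive area whose points all succeed and satisfy (9). Shrink $W$, keeping positive area, so that the bound in (9) is uniform. In case (ii), use Egorov's theorem to make the convergence uniform as well. Since $PG_t$ is injective on $W$, there is $c_1>0$ such that

$$
c_1e^{\Psi_s(t)}\le\int_W|\det D_t|=\operatorname{area}(PG_t(W))\le\pi\sup_{a\in W}\|G_t(a)-a^s\|^2 .
$$

The right side is bounded in case (i) and tends to zero in case (ii). ∎

*Completion of the proof of Theorem 1.* Take $\lambda=11H$, $H_0=4H$ and $\delta=1$. Choose $\rho\le1/(4H)$ as in Proposition 1.

Suppose that in each game, from some initial point, the actions eventually stay in $U^s$ with positive probability. Let $\mu^+$ and $\mu^-$ be the paths from Lemma 2. Since $a^+-a^-=u$, Assumption 3 gives

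$$
\big(u,r_t(\mu^+(t))-r_t(\mu^-(t))\big)\ge(1-2H\rho)\varepsilon(t)\ge\varepsilon(t)/2
$$

for large $t$. Summing over a short interval proves (6). Assumption 3 also gives

$$
\Psi_+(t)+\Psi_-(t)\ge(\lambda-8H-2)\sum_{\tau<t}\varepsilon(\tau)\ge\sum_{\tau<t}\varepsilon(\tau)\ge0 . \tag{10}
$$

If convergence had positive probability in both games, (10) would contradict Proposition 1(ii). If $\sum_t\varepsilon(t)=\infty$, then (10) already contradicts Proposition 1(i). This proves both assertions. ∎

### 3.4 Proof of Theorem 2(a)

Let $a^\circ$ be the equilibrium nearest to $c$, and put $h(a)=(a-c,a-a^\circ)$. The Tikhonov term reduces the distance to $a^\circ$ where $h>0$. We show that $h$ has positive average along the motions on which the game map fails to reduce that distance.

Let $\mathcal S_\tau$ and $\mathcal T_\tau$ be the projected flows of $-F$ and $-M$ on $A$. Thus $\mathcal S_\tau$ solves $\dot a\in-F(a)-N_A(a)$, where $N_A$ is the normal cone. It is a nonexpansive semigroup whose fixed points are the equilibria (Brézis, 1973). The flow $\mathcal T$ has the same orbits, with the time element multiplied by $1/g$.

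We use the theorem of Dafermos and Slemrod (1973): on an $\omega$-limit set, a nonexpansive semigroup in a Hilbert space acts as a group of affine isometries. In finite dimension, every bounded orbit in such a set therefore has the form

$$
\bar a(\tau)=m+y(\tau),\qquad y(\tau)=\sum_k\varrho_k\big(p_k\cos\omega_k\tau+q_k\sin\omega_k\tau\big), \tag{11}
$$

where $\omega_k>0$ and the vectors $p_k,q_k$ are orthonormal.

**Lemma 3.** *Let $\ell R<2$. For each $a\in A\setminus\{a^\circ\}$ there is a positive integer $j$ such that*

$$
\|\mathcal T_ja-a^\circ\|<\|a-a^\circ\|\qquad\text{or}\qquad\int_0^jh(\mathcal T_\tau a)\,d\tau>0 .
$$

*Proof.* Suppose that the first alternative never holds. The distance to $a^\circ$ is nonincreasing along orbits, so it is then constant. Take an orbit (11) in the $\omega$-limit set of $a$. It has the same constant positive distance from $a^\circ$.

For $b\in A$, monotonicity gives $\frac{d}{d\tau}\frac12\|\bar a-b\|^2\le(F(b),b-\bar a)$. Averaging yields $(F(b),b-m)\ge0$, so $m$ is an equilibrium by Minty's lemma. In particular, $(a^\circ-c,m-a^\circ)\ge0$.

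Both $\varrho=\|y(\tau)\|$ and $\|\bar a(\tau)-a^\circ\|$ are constant, and $y$ has mean zero. Hence $(m-a^\circ,y)=0$, and

$$
h(\bar a)\ge\|m-a^\circ\|^2+\varrho^2+(m-c,y). \tag{12}
$$

Put $w(\tau)=1/g(\bar a(\tau))$. For almost periodic $f$, write $\langle f\rangle=\operatorname{mean}(wf)/\operatorname{mean}(w)$, and set

$$
\alpha=\sup_{\omega>0,\ \phi\in\mathbb R}\langle\cos(\omega\tau+\phi)\rangle\in[0,1].
$$

Fix $f(\tau)=\cos(\omega\tau+\phi)$. The reflection $\tau'=(\pi-2\phi)/\omega-\tau$ preserves means and reverses the sign of $f$. Let $d(\tau)=\frac12\|\bar a(\tau)-\bar a(\tau')\|$. Since $\log g$ is $\ell$-Lipschitz and $\tanh x\le x$ for $x\ge0$,

$$
|w(\tau)-w(\tau')|\le\ell\,d(\tau)\big(w(\tau)+w(\tau')\big).
$$

Pairing $\tau$ with $\tau'$ therefore gives $\langle f\rangle\le\ell\langle d\,|f|\rangle$. By (11), for suitable phases $\phi_k$,

$$
d^2=\tfrac12\sum_k\varrho_k^2\big(1+\cos(2\omega_k\tau+\phi_k)\big).
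$$

Thus $\langle d^2\rangle\le\varrho^2(1+\alpha)/2$, and likewise $\langle f^2\rangle\le(1+\alpha)/2$. The Cauchy–Schwarz inequality gives $\alpha\le\ell\varrho(1+\alpha)/2$, that is,

$$
\alpha\le\frac{\ell\varrho}{2-\ell\varrho}.
$$

The function $(m-c,y(\tau))$ is a sum of cosines whose amplitudes add up to at most $\|m-c\|\varrho$. Also $\ell(\|m-c\|+\varrho)\le\ell R<2$. If $\varrho>0$, it follows that

$$
\langle(m-c,y)\rangle\ge-\alpha\|m-c\|\varrho>-\varrho^2 .
$$

If $\varrho=0$, then $m\ne a^\circ$. In both cases (12) gives $\langle h(\bar a)\rangle>0$.

By nonexpansiveness, a time shift of $\mathcal S_\tau a$ stays arbitrarily close to $\bar a(\tau)$ for all $\tau\ge0$. Hence the integral of $h/g$ along $\mathcal S_\tau a$ tends to $+\infty$. After the time change, this gives the second alternative. ∎

We now return to the algorithm, with constants $C$ depending on the game, the anchor and the parameters. By (2), the argument of the projection in (1) equals

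$$
\mu-\beta M(\mu)-\varepsilon(\mu-c)+O(\beta\sigma)+w_t,
$$

where $w_t$ is a martingale difference with conditional second moment at most $C\eta^2(t)$. Let $V(t)=\|\mu(t)-a^\circ\|^2$. Since $(M(\mu),\mu-a^\circ)\ge0$,

$$
V(t+1)\le V(t)-2\varepsilon(t)h(\mu(t))+e_t, \tag{13}
$$

where $e_t=2(w_t,\mu(t)-a^\circ)+C(\beta\sigma+\beta^2+\|w_t\|^2)$. The series $\sum_te_t$ converges almost surely.

Let $t_k$ be the first time at which $\sum_{\tau<t}\beta(\tau)\ge k$, and fix an integer $T$. We claim that, almost surely, the actions on $[t_k,t_{k+T}]$ follow the flow $\mathcal T$ from $\mu(t_k)$ with a uniform error that tends to zero as $k\to\infty$.

To see this, let $\nu(t+1)=\operatorname{Proj}_A[\nu(t)-\beta(t)M(\nu(t))]$ with $\nu(t_k)=\mu(t_k)$. The quantity $\|\mu-\nu\|^2$ increases in one step by at most

$$
C\beta\|\mu-\nu\|^2+2(\mu-\nu,w_t)+C(\varepsilon+\beta\sigma+\beta^2+\|w_t\|^2).
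$$

By Doob's inequality, the largest partial sum of the middle term has second moment at most $C\sum_{t_k\le t<t_{k+T}}\eta^2(t)$. These bounds are summable in $k$, so the partial sums tend to zero almost surely. The sum of the last term tends to zero too. Gronwall's inequality and the uniform convergence of the projected Euler scheme prove the claim.

Fix $\delta>0$. Both alternatives in Lemma 3 are open conditions on $a$. By compactness, they hold on $\{a\in A:\|a-a^\circ\|\ge\delta\}$ with a common margin and with $j$ at most some $T$. Hence there is $c_2>0$ such that, for large $k$ with $V(t_k)\ge\delta^2$, some $j\le T$ satisfies

$$
V(t_{k+j})\le V(t_k)-c_2\qquad\text{or}\qquad\sum_{t_k\le t<t_{k+j}}\beta(t)h(\mu(t))\ge c_2 .
$$

Put

$$
\tilde V_k=V(t_k)+\sum_{t\ge t_k}e_t+CT\kappa(t_k)=V(t_k)+o(1).
$$

The term $CT\kappa(t_k)$ absorbs the variation of $\kappa$ between $t_k$ and $t_{k+j}$. Using (13) in the second case, we find that in both cases, for large $k$,

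$$
\tilde V_{k+j}\le\tilde V_k-c_2\kappa(t_k).
$$

The sequence $\kappa(t_k)$ is nonincreasing and has infinite sum, so its sum also diverges along any subsequence with gaps at most $T$. Therefore $V(t_k)<\delta^2$ infinitely often.

From such an index, advance by one whenever $V(t_k)<\delta^2$, and by the above $j$ otherwise. Steps of the second kind decrease $\tilde V$. By (13), $V$ rises by only $o(1)$ within a step of either kind. Thus $\limsup_tV(t)\le\delta^2$. Since $\delta$ is arbitrary, $\mu(t)\to a^\circ$ almost surely. The states converge in probability because $\sigma(t)\to0$. ∎

## 4. Case Study: A Fixed Anchor

### 4.1 Problem Setup

Consider $\Gamma^+$ with $r_t(a)=\varepsilon(t)(a-c)$, where $c=-bu$ and $b\ge0$. By (3), its distortion is at most $\ell=\lambda$, and $R\le b+3\sqrt3$. Assume that

$$
(v,a^+-c)=\lambda\big(b+\tfrac12\big)>2. \tag{14}
$$

For instance, one may take $\lambda=5$ and place the anchor at the origin.

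For small $\kappa>0$, the map $M(a)+\kappa(a-c)$ has a zero $a_\kappa$ with $a_\kappa\to a^+$, because $DM(a^+)$ is invertible. Its Jacobian is block triangular. By (4), the planar block at $a_\kappa$ has trace

$$
(v,M(a_\kappa))+2\kappa=\kappa\big(2-(v,a_\kappa-c)\big)<0 .
$$

So the regularized equilibria approach the Nash equilibrium, but each is unstable for the regularized gradient flow. This instability vanishes with $\kappa$, which is why we rely on Proposition 1 to draw a conclusion about the algorithm.

### 4.2 Proof of Theorem 2(b)

Take $H=1$, $H_0=2$ and $\delta=\lambda(b+\frac12)-2>0$. Then $\Psi_+(t)=0$ for all $t$. Choose $\rho$ as in Proposition 1, and suppose that $\mu(t)\to a^+$ with positive probability.

On $U$ we have $(u,r_t(a))\ge\varepsilon(t)/4$, so Lemma 2 gives (6). Proposition 1(ii) then yields $\Psi_+(t)\to-\infty$, a contradiction. Under (14), this single game therefore defeats all the parameter choices in the statement.

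Given $k>2$, choose $\lambda$ with $\lambda(b+\frac12)=(k+2)/2$. For large $b$,

$$
\ell R\le\lambda(b+3\sqrt3)<k .\qquad∎
$$

## 5. Conclusion

For the Gaussian scheme (1), under Assumptions 2 and 3, no choice of parameters or regularizers gives convergence in all convex pseudo-monotone games. Three scalar players suffice, and the counterexamples have the same best responses on $A$ as monotone games. With a fixed anchor, convergence does extend beyond monotone games under the condition $\ell R<2$, whose constant is optimal. It remains open whether player-specific, time-varying step sizes can restore convergence in the whole pseudo-monotone class.
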